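\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Global minimization of ruin probability by static reinsurance and investment: the optimal approximation factor is two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimization of the terminal ruin probability over static proportional reinsurance and investment in many correlated geometric Brownian motions, with an arbitrary claim size distribution.
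For every fixed bound on the volatilities, we give a polynomial-time algorithm that attains the global minimum within a factor $2+\varepsilon$, up to an arbitrarily small additive error.
Under the randomized exponential time hypothesis, no factor below $2$ is attainable.
Without any bound on the volatilities, linear programming achieves the factor $e+\varepsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}
An insurer with surplus process $U_t$ controls its solvency by ceding part of its claims and by choosing how to invest its capital.
Dynamic strategies that minimize a ruin probability are characterized by Hamilton--Jacobi--Bellman equations \citep{schmidli}.
Static strategies are easier to implement, and they have traditionally been chosen by maximizing the adjustment coefficient \citep{waters,hald}, which optimizes only an upper bound.

\citet{oy} proposed to minimize the ruin probability $\P(U_T<0)$ itself over static strategies.
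They obtained an unbiased gradient estimator from Malliavin calculus and proved that a stochastic projected gradient method finds approximately stationary points.
The problem is nonconvex, however, and the ruin probability at a stationary point can exceed the minimum by an arbitrarily large factor (Section~\ref{sec:model}).
Their work therefore leaves open how well the ruin probability can actually be minimized when there are many assets.

Probability minimization goes back to the safety-first criterion of \citet{roy}, and two lines of research on it are relevant here.
The first replaces the probability by a convex surrogate based on expected shortfall \citep{ru,ns,mu}.
\citet{lw} studied the ratio between the levels at which expected shortfall and value-at-risk agree, and identified $e$ as the borderline between light and heavy tails.
The second line constructs additive approximation schemes for independent variables.
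The closest result is that of \citet{ddd}, who treat Bernoulli variables and a deterministic threshold; see also \citep{ld}.
For correlated lognormal assets, \citet{gh} prove concavity of the quantile at a given portfolio, under conditions on the covariance and at sufficiently small levels.
To our knowledge, neither a constant-factor guarantee nor a matching lower bound was known for such assets.

This paper determines the best factor attainable in polynomial time.
Let $F^*$ be the globally minimal ruin probability.
Our results are the following.
\begin{itemize}
\item For every fixed bound on the volatilities and every fixed $\varepsilon>0$, a strategy with ruin probability at most $(2+\varepsilon)F^*+\eta$ can be found in time polynomial in $1/\eta$ and the size of the instance (Theorem~\ref{thm:two}).
The correlations are arbitrary, and neither the guarantee nor the running time depends on the claim size distribution.
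\item For every $c<2$ there is $\eta>0$ such that $cF^*+\eta$ cannot be attained in polynomial time, unless the randomized exponential time hypothesis fails (Theorem~\ref{thm:hard}).
If linear investment constraints are allowed, this task is NP-hard even for independent assets.
\item For unrestricted volatilities, polynomially many linear programs yield $(e+\varepsilon)F^*+\eta$ (Theorem~\ref{thm:e}).
\end{itemize}

The constant $2$ arises as follows.
When the expected surplus is slightly negative, randomness reduces the probability of ruin from one to about one half.
It never does better, because the median of a convex function of a Gaussian vector is at most its mean.
We show that finding a portfolio with the right kind of randomness is computationally hard, and that this is the only loss an algorithm has to accept.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:dist} proves dimension-free properties of lognormal portfolios.
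The algorithms are in Section~\ref{sec:alg}, the lower bound is in Section~\ref{sec:hard}, and Section~\ref{sec:conclusion} discusses what remains open.
We first collect notation and standard tools.

\subsection{Notation and Preliminaries}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $P_H$ for the orthogonal projection onto $H$, and $W_1$ for the Wasserstein distance.
The vector $Z$ has the standard Gaussian law $\gamma$ on $\R^d$, and $\Phi$ is the standard normal distribution function.
A function $V$ on $\R^d$ is identified with the random variable $V(Z)$.

Let $q_V(v)=\inf\{y:\P(V\le y)\ge v\}$.
For $\beta\in(0,1)$, the expected shortfall, with the sign chosen so that large values are good, is
\begin{equation}\label{eq:es}
\ES_\beta(V)=\frac1\beta\int_0^\beta q_V(v)\,dv=\max_{y\in\R}\Big\{y-\frac1\beta\E(y-V)_+\Big\},
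\end{equation}
and the maximum is attained at $y=q_V(\beta)$ \citep{ru}.
It is concave in $V$, nondecreasing in $\beta$, and $(1/\beta)$-Lipschitz with respect to $W_1$.
We often use the implications
\[
\P(V<l)<\beta\ \Rightarrow\ q_V(\beta)\ge l,\qquad
\ES_\beta(V)\ge l\ \Rightarrow\ q_V(\beta)\ge l\ \Rightarrow\ \P(V<l)\le\beta .
\]

Let $\mathcal V_\sigma$ be the class of all functions, in any dimension and with any number of terms, of the form
\[
V(z)=c+\sum_j w_je^{\ip{a_j,z}},\qquad c\in\R,\quad w_j\ge0,\quad \|a_j\|\le\sigma .
\]
The class is closed under shifts, positive scaling and restriction to affine subspaces.
Its members are convex and analytic, so a nonconstant member has no atoms.
The letter $C$ denotes constants that depend only on $\sigma$.

The next lemma collects published results.
Part (a) is due to \citet{prekopa} and \citet{ehrhard}, part (b) is the Bakry--\'Emery criterion \citep{bgl}, and part (c) is \citep[Theorem 1.1]{npr}, a Wasserstein form of an inequality of \citet{chatterjee}.

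\begin{lemma}\label{lem:tools}
Let $V\in\mathcal V_\sigma$.
\begin{enumerate}[(a)]
\item If $Q$ is convex and $\gamma(Q)>0$, then $y\mapsto\log\P(V\le y\mid Z\in Q)$ is concave. The function $y\mapsto\Phi^{-1}(\P(V\le y))$ is also concave.
\item If $\nu\propto e^{-\Psi}dz$ is a probability measure with $\nabla^2\Psi\succeq I$, then $\Var_\nu f\le\E_\nu\|\nabla f\|^2$ and $\E_\nu e^{\ip{a,z-\E_\nu z}}\le e^{\|a\|^2/2}$.
\item If $\Var\,V=s^2>0$ and $\mathcal N$ is normal with the same mean and variance, then
$W_1(V,\mathcal N)\le\frac{\sqrt{10}}{2s}(\E\|\nabla^2V\|^4)^{1/4}(\E\|\nabla V\|^4)^{1/4}$.
\end{enumerate}
\end{lemma}

Put $\psi(\beta)=\Phi(\ES_\beta(\mathcal N))$ for a standard normal $\mathcal N$.
This is an increasing bijection from $(0,1)$ onto $(0,1/2)$.
We claim no novelty for the following comparison; see \citep{lw} for the constant $e$.

\begin{lemma}\label{lem:es}
For $V\in\mathcal V_\sigma$, we have $\ES_\beta(V)\ge q_V(\beta/e)$ and $\ES_\beta(V)\ge q_V(\psi(\beta))$.
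For a normal variable, the second inequality is an equality.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tools} (a), the functions $q_V(e^t)$ and $q_V(\Phi(t))$ are convex in $t$.
For a normal variable the second is affine.
With $\mathsf U$ uniform on $(0,1)$, apply Jensen's inequality to $\ES_\beta(V)=\E\,q_V(\beta\mathsf U)$, using $\E\log(\beta\mathsf U)=\log(\beta/e)$ and $\E\,\Phi^{-1}(\beta\mathsf U)=\ES_\beta(\mathcal N)$.
\end{proof}

\section{Formulation of global minimization problem}\label{sec:model}
We use the model of \citep{oy}.
Claims arrive at the jump times $T_i$ of a Poisson process $N_t$ with intensity $\lambda$.
Their sizes $X_i$ are positive, i.i.d.\ and independent of the arrivals, and they are subject to inflation at a rate $r\ne0$.
Independently of the claims, $m$ assets follow correlated geometric Brownian motions, so that
\[
S_T^{(j)}=\exp\big(\mu_jT+\ip{a_j,Z}-\|a_j\|^2/2\big),\qquad \|a_j\|\le\sigma .
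\]
Thus $\sigma$ bounds the volatilities multiplied by $\sqrt T$.
With initial surplus $u>0$, premium rates $c_2>c_1>0$, investment ratios $p$ and retention level $b$, the terminal surplus is
\[
U_T(p,b)=u\ip{p,S_T}+c_1T-(1-b)c_2T-bL,\qquad L=\sum_{i=1}^{N_T}e^{rT_i}X_i .
\]
The problem is
\begin{equation}\label{eq:opt}
\text{minimize}\quad \P(U_T(p,b)<0)\qquad\text{subject to}\quad p\ge0,\quad \sum_jp^{(j)}=1,\quad \underline b\le b\le1,
\end{equation}
where $1-c_1/c_2\le\underline b\le1$.
Our algorithms also accept further linear inequalities in $(p,b)$.

Stationarity gives no guarantee for \eqref{eq:opt}.
Take $T=u=\underline b=1$, $c_1=1/2$, $X_i\equiv2$ and $0<r<1/5$.
Let $S^{(1)}\equiv1$, and let the drift of $S^{(2)}$ be so large that $\P(S^{(2)}_1<2)\le\lambda^2/2$.
At $p=(1-t,t)$ the ruin probability is $1-e^{-\lambda}-o(t)$, so holding only cash is stationary.
At $p=(0,1)$ it is at most $\lambda^2$, and $\lambda$ can be arbitrarily small.

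Substitute $x=p/b$, so that $1/b=\sum_jx_j$.
The feasible region becomes a polytope $\mathcal X\subset\R^m_+$, and $U_T=b(V_x-L)$ with
\[
V_x=c_2T+\sum_jx_j\big(uS_T^{(j)}-(c_2-c_1)T\big)\in\mathcal V_\sigma .
\]
Note that $V_x$ is affine in $x$ and that $V_x\ge u\ip{p,S_T}>0$.
We write $F(x)=\P(V_x<L)$ and $F^*=\min_{\mathcal X}F$.

The \emph{size} of an instance is the bit length of its rational parameters plus $(\lambda+|r|+\bar\mu)T+\max_j\|a_j\|^2$, where $\bar\mu=\max_j|\mu_j|$.
The claim size distribution is accessed only by sampling.
Linear and convex quadratic programs are solvable in polynomial time \citep{ktk}.
As is customary, we do not track the rounding of samples, exponentials and eigenvectors to polynomially many digits.
The next lemma shows that $F$ is insensitive to errors of that order.

\begin{lemma}\label{lem:stable}
For $x\in\mathcal X$ and $\omega>0$, we have $\P(V_x<L+\omega)\le F(x)+K_0\omega$, where
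\[
K_0=2u^{-1}\big(1+\lambda e^{2|r|T}/|r|\big)e^{\bar\mu T+\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $y\ge2\omega$, and condition on $N_T=n\ge1$ and on the claim sizes.
The unordered arrival times are then independent and uniform on $[0,T]$.
The event $y-\omega<L\le y$ is impossible unless the largest claim is at least $ye^{-|r|T}/(2n)$.
In that case $L$ is monotone in the arrival time of this claim, with slope at least $|r|ye^{-2|r|T}/(2n)$ in absolute value.
Averaging over $n$ gives
\[
\P(y-\omega<L\le y)\le\frac{2\omega}{y}\Big(1+\frac{\lambda e^{2|r|T}}{|r|}\Big),
\]
which is trivially true for $0<y<2\omega$ as well.
Put $y=V_x$ and use $\E[1/V_x]\le u^{-1}\max_j\E[1/S_T^{(j)}]\le u^{-1}e^{\bar\mu T+\sigma^2}$.
\end{proof}

In particular, $\P(V_x=L)=0$, so $F$ is continuous and has a minimizer.
We fix a minimizer $x^*$ and write $V^*=V_{x^*}$.
The claims can be replaced by logarithmically many thresholds.

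\begin{lemma}\label{lem:thresholds}
Let $\varepsilon,\eta\in(0,1/10)$.
From $O(\eta^{-2})$ samples of $L$, one can compute $l_1<\dots<l_n$ and weights $\pi_i\ge0$ with $\sum_i\pi_i\le1$ and $n=O(\varepsilon^{-1}\log(1/\eta))$ such that, with probability at least $0.99$,
\[
\sum_i\pi_i\P(V<l_i)-\eta\le\P(V<L)\le(1+\varepsilon)\sum_i\pi_i\P(V<l_i)+2\eta
\]
for every random variable $V$ independent of $L$.
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical survival function of $L$ is uniformly within $\eta$ of the true one with the stated probability.
Replace its values below $\eta$ by zero, and round the others down to powers of $1+\varepsilon$.
The result has the form $y\mapsto\sum_i\pi_i\mathbf 1_{\{y<l_i\}}$.
Evaluate it at $V$ and take expectations.
\end{proof}

\section{Distribution of lognormal portfolios}\label{sec:dist}
The mean Hessian of a portfolio controls how far its distribution is from normal.
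The estimates of this section depend neither on the number of assets nor on their correlations.

\begin{lemma}\label{lem:moments}
Let $V\in\mathcal V_\sigma$, let $\nu$ be as in Lemma~\ref{lem:tools} (b), and put $A=\E_\nu\nabla^2V$.
\begin{enumerate}[(a)]
\item $\E_\nu\|\nabla^2V\|_F^4\le C\|A\|_F^4$.
\item $(\E_\nu\|P\nabla^2VP\|^4)^{1/4}\le C(\|PAP\|\,\|A\|_F)^{1/2}$ for every orthogonal projection $P$.
\item $(\E_\nu\|\nabla V\|^4)^{1/2}\le\E_\nu\|\nabla V\|^2+C\|A\|_F^2$.
\item $\E_\nu[\ip{v,Av}/\partial_v^2V]\le C$ whenever $\ip{v,Av}>0$.
\item If $\nu=\gamma$, then $\|A\|_F^2\le2\Var\,V$ and $\E\|\nabla V\|^2\le C\,\Var\,V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Y_j=e^{\ip{a_j,z}}/\E_\nu e^{\ip{a_j,z}}$ and write $V=c+\sum_jw_jY_j$ with $w_j\ge0$.
Then $\nabla^2V=\sum_jY_jA_j$, where $A_j=w_ja_ja_j^\top\succeq0$ and $\sum_jA_j=A$.
Lemma~\ref{lem:tools} (b) and Jensen's inequality give $\E_\nu Y_j^8\le C$ and $\E_\nu Y_j^{-1}\le C$.

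We have $\|\nabla^2V\|_F^2=\sum_{i,j}Y_iY_j\tr(A_iA_j)$ with $\tr(A_iA_j)\ge0$, so Minkowski's inequality yields (a).
The same argument applies to $\sum_jY_j^2A_j$.
Since $Y_j\le R+Y_j^2/R$ for all $R>0$, the left side of (b) is at most $R\|PAP\|+C\|A\|_F/R$.
Optimizing over $R$ proves (b).

The Poincar\'e inequality for $\|\nabla V\|^2$, together with (a), gives
\[
\E_\nu\|\nabla V\|^4\le(\E_\nu\|\nabla V\|^2)^2+C\|A\|_F^2(\E_\nu\|\nabla V\|^4)^{1/2},
\]
which implies (c).
The ratio $\partial_v^2V/\ip{v,Av}$ is a convex combination of the $Y_j$, so (d) follows from the convexity of $1/y$.

For (e), put $t_{ij}=\ip{a_i,a_j}$, so that $\|A\|_F^2=\sum w_iw_jt_{ij}^2$.
All matrices $(t_{ij}^k)_{i,j}$ are positive semidefinite, and hence
\[
\Var\,V=\sum w_iw_j(e^{t_{ij}}-1)\ge\sum w_iw_jt_{ij}+\tfrac12\|A\|_F^2,
\]
where both terms on the right are nonnegative.
On the other hand, $\E\|\nabla V\|^2=\sum w_iw_jt_{ij}e^{t_{ij}}\le\sum w_iw_jt_{ij}+e^{\sigma^2}\|A\|_F^2$.
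\end{proof}

The first consequence is a conditional central limit theorem.

\begin{lemma}\label{lem:clt}
Let $V\in\mathcal V_\sigma$ satisfy $\Var\,V\le s^2$, and put $A=\E\nabla^2V$.
For a subspace $H$, let $\xi=P_HZ$ and $P=I-P_H$, and let $\mathcal N_\xi$ be normal with the conditional mean and variance of $V$ given $\xi$.
Then
\[
\E\,W_1(V\mid\xi,\ \mathcal N_\xi)\le C(s\|PAP\|)^{1/2}.
\]
\end{lemma}

\begin{proof}
For every $\tilde V\in\mathcal V_\sigma$, Lemma~\ref{lem:moments} (c) and (e) give $\E\|\nabla\tilde V\|^4\le C(\Var\,\tilde V)^2$.
By Lemma~\ref{lem:tools} (c), $\tilde V$ is therefore within $C(\E\|\nabla^2\tilde V\|^4)^{1/4}$ of the normal law with the same mean and variance.
Apply this to the restriction of $V$ to $\xi+H^\perp$ and average over $\xi$.
Jensen's inequality bounds the result by $C(\E\|P\nabla^2VP\|^4)^{1/4}$, and Lemma~\ref{lem:moments} (b) and (e) finish the proof.
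\end{proof}

\begin{lemma}\label{lem:anti}
If $V\in\mathcal V_\sigma$ has variance $s^2>0$, then $\P(|V-l|\le\delta s)\le C\delta^{1/8}$ for all $l\in\R$ and $\delta>0$.
\end{lemma}

\begin{proof}
We may assume $s=1$ and $\delta<1$.
Put $A=\E\nabla^2V$.
If $\|A\|\le\delta^{1/2}$, Lemma~\ref{lem:clt} with $H=\{0\}$ couples $V$ to a normal variable $\mathcal N$ of unit variance with $\E|V-\mathcal N|\le C\delta^{1/4}$.
Then $\P(|V-\mathcal N|>\delta^{1/8})\le C\delta^{1/8}$, and the claim follows.

Otherwise, let $v$ be a top unit eigenvector of $A$ and put $\kappa=\delta^{3/4}$.
By Lemma~\ref{lem:moments} (d), $\P(\partial_v^2V<\kappa)\le C\delta^{1/4}$.
Let $f$ be the restriction of $V$ to a line parallel to $v$, and let $\Sigma=\{f'\ge0,\ f''\ge\kappa,\ |f-l|\le\delta\}$.
For $t\in\Sigma$ we have $f'(t)\ge\kappa|\Sigma\cap(-\infty,t]|$, so $2\delta\ge\int_\Sigma f'\ge\kappa|\Sigma|^2/2$.
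Thus $|\Sigma|\le2\delta^{1/8}$.
The part where $f'\le0$ is treated in the same way, and Fubini's theorem gives the result.
\end{proof}

These lemmas have additive errors, so they say nothing about very small probabilities.
That range is covered by the next proposition, which improves the general bound $\P(V<\ES_\beta(V))\le\beta$.
What matters later is that $0.7e<2$.

\begin{proposition}\label{prop:tail}
There is $\beta_0=\beta_0(\sigma)\in(0,1)$ such that $\P(V<\ES_\beta(V))\le0.7\beta$ for all $V\in\mathcal V_\sigma$ and $\beta\le\beta_0$.
\end{proposition}

\begin{proof}
Suppose that the inequality fails for some $V$ and $\beta$.
We derive a contradiction when $\beta$ is small in terms of $\sigma$.
The function $V$ is nonconstant, so we may normalize it by $\ES_\beta(V)=0$ and $q_V(\beta)=1$.
Its distribution function $G$ then satisfies
\begin{equation}\label{eq:norm}
G(0)>0.7\beta,\qquad G(1)=\beta,\qquad \int_{-\infty}^1G=\E(1-V)_+=\beta .
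\end{equation}
Hence $G(-1)\le\int_{-\infty}^0G<0.3\beta$.
By log-concavity, $G(t)\le\beta(10/7)^{t-1}$ and $G(-t)\le\beta(3/7)^t$ for $t\ge1$.
Because $10/7<e^{1/2}<7/3$, we obtain $\E[(1+V^2)e^{-V/2}]\le C\beta$, while $\Xi:=\E e^{-V/2}\ge e^{-1/2}\beta$.
The probability measure $\nu=\Xi^{-1}e^{-V/2}\gamma$ therefore satisfies
\begin{equation}\label{eq:tilt}
\E_\nu V^2\le C,\qquad \Xi\le C\beta .
\end{equation}
Its potential $\Psi=(\|z\|^2+V)/2$ has $\nabla^2\Psi\succeq I$.
The integrations by parts below are justified because $\nu$ has Gaussian tails and all integrands grow at most exponentially.
Put $A=\E_\nu\nabla^2V$, $\Lambda=\|A\|$ and $\Gamma=\E_\nu\|\nabla V\|^2$.

\emph{Step 1: $\Lambda$ is large.}
The Gaussian logarithmic Sobolev inequality bounds the relative entropy of $\nu$ with respect to $\gamma$ by $\Gamma/8$.
By \eqref{eq:tilt},
\[
\Gamma/8\ge-\E_\nu V/2-\log\Xi\ge\log(1/\beta)-C .
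\]
In particular, we may assume $\Gamma\ge1$.
Integration by parts gives $\mathrm{Cov}_\nu(\partial_iV,\nabla\Psi)=Ae_i$ and $\mathrm{Cov}_\nu(\nabla\Psi)=I+A/2$.
By the Cauchy--Schwarz inequality, $\|Ae_i\|^2\le(1+\Lambda)\Var_\nu(\partial_iV)$.
Summing over $i$ yields $\|A\|_F^2\le(1+\Lambda)\Gamma$.

For $\mathcal LV=\sum_i\partial_i^2V-\ip{\nabla\Psi,\nabla V}$, we have $\Gamma=-\E_\nu[V\mathcal LV]$ and Bochner's identity
\[
\E_\nu(\mathcal LV)^2=\E_\nu\|\nabla^2V\|_F^2+\E_\nu\ip{\nabla V,(I+\nabla^2V/2)\nabla V}.
\]
Using \eqref{eq:tilt} and Lemma~\ref{lem:moments} (a) and (c), we get
\[
\Gamma^2\le C\big(\|A\|_F^2+\Gamma+\|A\|_F(\Gamma+\|A\|_F^2)\big)\le C(1+\Lambda)^{3/2}\Gamma^{3/2}.
\]
Thus $\log(1/\beta)\le C(1+\Lambda)^3$.

\emph{Step 2: slopes in the direction of largest curvature.}
Let $v$ be a top unit eigenvector of $A$, let primes denote derivatives in the direction $v$, and put $\kappa=1+V''$.
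Note that $\Psi''\le\kappa$ and $|V'''|\le\sigma V''$.
For $g=V'/\kappa$, integration by parts gives
\[
\E_\nu[V'g]=\E_\nu[V(\Psi'g-g')],\qquad \E_\nu(\Psi'g-g')^2=\E_\nu[g'^2+\Psi''g^2].
\]
With $X=V'^2/\kappa$, we have $|g'|\le1+\sigma\sqrt X$ and $\Psi''g^2\le X$.
Therefore $(\E_\nu X)^2\le C(1+\E_\nu X)$, that is, $\E_\nu X\le C$.
Similarly,
\[
\E_\nu[\Psi'^2/\kappa]=\E_\nu[(\Psi'/\kappa)']\le1+\sigma\big(\E_\nu[\Psi'^2/\kappa]\big)^{1/2},
\]
so $\E_\nu[\Psi'^2/\kappa]\le C$.
The coordinate $t=\ip{z,v}$ equals $\Psi'-V'/2$, and thus $\E_\nu[(V'^2+t^2)/\kappa]\le C$.

For $R\ge1$, call a point \emph{good} if
\[
V\ge-R,\qquad V''\ge\Lambda/R,\qquad V'^2+t^2\le R\kappa .
\]
By the last estimate, \eqref{eq:tilt} and Lemma~\ref{lem:moments} (d), the other points have $\nu$-measure at most $C/R$.
On $\{V<0\}$ we have $\gamma\le C\beta\nu$.
We can therefore fix $R=R(\sigma)$ so that the good points of $\{V<0\}$ have $\gamma$-measure at least $0.69\beta$.

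\emph{Step 3: a one-dimensional inequality.}
We claim that, once $\Lambda$ exceeds a constant depending only on $\sigma$, every line parallel to $v$ that contains a good point with $V<0$ satisfies
\begin{equation}\label{eq:line}
\int(1-V)_+e^{-t^2/2}dt\ge1.5\int\mathbf 1_{\{V<0\}}e^{-t^2/2}dt .
\end{equation}
Integrating over these lines then gives $\E(1-V)_+\ge1.5\cdot0.69\beta>\beta$.
In view of Step 1, this contradicts \eqref{eq:norm} for small $\beta$.

If the claim is false, there is a sequence of counterexamples with $\Lambda\to\infty$.
Let $t_0$ be the coordinate of the good point and $k\ge\Lambda/R$ the value of $V''$ there.
Put $t=t_0+\tau/\sqrt k$, and let $f(\tau)$ be the value of $V$ on the line.
For $k\ge1$,
\[
-R\le f(0)<0,\qquad f'(0)^2+t_0^2/k\le2R,\qquad |\log f''(\tau)|\le\sigma|\tau|/\sqrt k .
\]
Along a subsequence, $f$ converges locally uniformly to $(\tau-\tau_0)^2/2-c$ with $c\ge0$, and the weight $e^{(t_0^2-t^2)/2}$ converges locally uniformly to $e^{-\theta\tau}$.
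By convexity the sets $\{f\le1\}$ stay bounded, so both sides of \eqref{eq:line}, rescaled, converge.

In the limit, the weight of $\{f\le y\}$ is proportional to
\[
g(y)=\theta^{-1}\sinh\big(\theta\sqrt{2(y+c)_+}\big),
\]
read as $\sqrt{2(y+c)_+}$ if $\theta=0$.
The failure of \eqref{eq:line} gives $\int_{-\infty}^1g\le1.5\,g(0)$, which is absurd if $c=0$.
Let $c>0$.
The function $g^2$ is convex, being a power series in $(y+c)_+$ with nonnegative coefficients.
Its tangent at zero gives $g(y)\ge g(0)(1+y/a)_+^{1/2}$ for some $a>0$.
Consequently,
\[
\int_{-\infty}^1g\ge g(0)\,\frac{2a}3\Big(1+\frac1a\Big)^{3/2}\ge\sqrt3\,g(0),
\]
since the middle expression is smallest at $a=1/2$.
This contradiction proves the claim.
\end{proof}

\section{Approximation algorithms}\label{sec:alg}
Our algorithms enumerate guesses of a few statistics of $V^*$ and solve convex programs for each guess.
This produces a list of candidates.
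We estimate $F$ within $\eta$ at every candidate by simulation and return the best one, so it suffices to show that the list contains a good strategy.

Fix $\varepsilon,\eta\in(0,1/10)$ and the thresholds of Lemma~\ref{lem:thresholds}.
Put
\[
\omega=\eta/K_0,\qquad g_i=\P(V^*<l_i+\omega).
\]
Lemmas~\ref{lem:stable} and~\ref{lem:thresholds} give $\sum_i\pi_ig_i\le F^*+2\eta$.
Hence, for $c\le e$,
\begin{equation}\label{eq:goal}
\P(V_x<l_i)\le c(1+\varepsilon)^2g_i+2\eta\ \text{ for all }i
\quad\Longrightarrow\quad F(x)\le c(1+\varepsilon)^3F^*+O(\eta).
\end{equation}

Expected shortfall constraints are imposed through samples.
Let $Q\subset\R^d$ be convex with $\gamma(Q)>0$, and let $0<\beta<\beta'<1$.
Draw $M$ samples of $Z$ conditioned on $Z\in Q$.
Let $\mathcal S(Q,\beta,\beta',y)$ be the set of $x\in\mathcal X$ for which the empirical expected shortfall of $V_x$ at level $\bar\beta=(\beta+\beta')/2$ is at least $y$.
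By \eqref{eq:es}, this set is described by linear inequalities in $x$ and $M+1$ auxiliary variables.

\begin{lemma}\label{lem:sample}
For $M$ polynomial in $m$, $1/\beta$, $1/(\beta'-\beta)$ and $1/\varrho$, the following hold for all $y$ with probability at least $1-\varrho$.
\begin{enumerate}[(a)]
\item Every $x\in\mathcal S(Q,\beta,\beta',y)$ satisfies $\ES_{\beta'}(V_x\mid Q)\ge y$.
\item If $\ES_\beta(V^*\mid Q)\ge y$, then $x^*\in\mathcal S(Q,\beta,\beta',y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All laws in this proof are conditional on $Z\in Q$.
Put $\kappa=\beta(\beta'-\beta)^2/16$.
The events $\{V_x\le y\}$ are half-spaces in $S_T\in\R^m$.
By the Vapnik--Chervonenkis inequality, their empirical probabilities are uniformly accurate to $\kappa$ with probability at least $1-\varrho/2$.
The empirical expected shortfall of $V_x$ is then at most $\E\,q_{V_x}(\bar\beta\mathsf U+\kappa)$, with $\mathsf U$ uniform on $(0,1)$.

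The function $h(t)=q_{V_x}(e^t)$ is convex and nondecreasing by Lemma~\ref{lem:tools} (a).
Let $h'$ be its right derivative and put $D=\log(\beta'\mathsf U)-\log(\bar\beta\mathsf U+\kappa)$.
Then
\[
\ES_{\beta'}(V_x)-\E\,q_{V_x}(\bar\beta\mathsf U+\kappa)\ge\E\big[h'(\log(\bar\beta\mathsf U+\kappa))\,D\big].
\]
Both factors on the right are nondecreasing in $\mathsf U$, and the first is nonnegative.
Since $\log(1+t)\le\sqrt t$, we have $\E D\ge\log(\beta'/\bar\beta)-2\sqrt{\kappa/\bar\beta}\ge0$.
Chebyshev's association inequality shows that the right side is nonnegative, which proves (a).

For (b), we may assume that $V^*$ is nonconstant.
Let $G$ be its distribution function, $y_0=q_{V^*}(\beta)$ and $I(t)=\int_{-\infty}^tG=\E(t-V^*)_+$.
Log-concavity makes $I/G$ nondecreasing, so
\[
\E(y_0-V^*)_+^2=2\int_{-\infty}^{y_0}I\le2I(y_0)^2/\beta .
\]
By Chebyshev's inequality, the empirical mean of $(y_0-V^*)_+$ is at most $(\bar\beta/\beta)I(y_0)$, except with probability $8/(M(\beta'-\beta)^2)$.
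On this event, using $y_0$ in \eqref{eq:es} shows that the empirical expected shortfall is at least $\ES_\beta(V^*)$.
\end{proof}

Below, $\varrho$ is chosen so that the lemma holds, with total probability at least $0.99$, for all constraints used with the correct guesses.

Consider the levels $\beta_k=\eta(1+\varepsilon)^k$ for $k\ge0$, and let $\bar k$ be the largest index with $\beta_{\bar k}<1$.
For $k<\bar k$, let $y_k$ be the largest element of $\{-\infty,l_1,\dots,l_n\}$ that does not exceed $\ES_{\beta_k}(V^*)$.
The sequence $(y_k)$ is nondecreasing, so there are at most $2^{\bar k+n}=\eta^{-O(1/\varepsilon)}$ possibilities for it.
We try all of them, and for each we form the polytope
\[
\mathcal K_0=\bigcap_{k<\bar k}\mathcal S(\R^d,\beta_k,\beta_{k+1},y_k).
\]

\begin{lemma}\label{lem:K0}
For the correct sequence $(y_k)$, we have $x^*\in\mathcal K_0$.
Moreover, put $b_i=e(1+\varepsilon)^2g_i+2\eta$.
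Then every $x\in\mathcal K_0$ satisfies $\ES_{b_i}(V_x)\ge l_i$ whenever $b_i<1$.
\end{lemma}

\begin{proof}
The first assertion is Lemma~\ref{lem:sample} (b).
For the second, let $k$ be the smallest index with $\beta_k>eg_i$.
Then $\beta_{k+1}\le b_i<1$, so $k<\bar k$.
Lemma~\ref{lem:es} gives $\ES_{\beta_k}(V^*)\ge q_{V^*}(\beta_k/e)\ge l_i$, and hence $y_k\ge l_i$.
Now apply Lemma~\ref{lem:sample} (a).
\end{proof}

\begin{theorem}\label{thm:e}
For arbitrary volatilities and $\varepsilon,\eta\in(0,1/10)$, a randomized algorithm running in time $\mathrm{size}^{O(1)}\eta^{-O(1/\varepsilon)}$ returns, with probability at least $2/3$, a feasible $x$ with $F(x)\le(e+\varepsilon)F^*+\eta$.
\end{theorem}

\begin{proof}
List one point of each nonempty $\mathcal K_0$, found by linear programming.
For the correct guess, Lemma~\ref{lem:K0} gives $\P(V_x<l_i)\le b_i$ for all $i$.
Apply \eqref{eq:goal}, and divide $\varepsilon$ and $\eta$ by absolute constants.
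\end{proof}

To reach the factor $2$, we look for a point of $\mathcal K_0$ that is nearly normal conditionally on a subspace of bounded dimension.
The optimum $x^*$ need not have this property for any subspace that we can find, so we construct the point by averaging.
The argument is an energy increment in the spirit of \citet{fk}.
Decompositions into a low-dimensional part and a nearly normal part were used for Gaussian polynomials by \citet{ds}.

Let $J\ge3$ be an integer and $\delta\in(0,1)$, both to be chosen in terms of $\varepsilon$ and $\sigma$.
Put $\theta=1/(2J)$ and $\alpha_j=\psi^{-1}(j\theta)$ for $1\le j<J$.
Let $s$ be the smallest number in $\{\omega,2\omega,4\omega,\dots\}$ with $\Var\,V^*\le s^2$, and put $\Delta=\delta^{1/8}s$.
The number of possibilities for $s$ is polynomial in the size and $\log(1/\eta)$, and we try all of them.

Given a subspace $H$, choose orthonormal coordinates on it and a box $[-R,R]^{\dim H}$ of Gaussian measure at least $1-\delta$.
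Divide the box into equal cubes of side at most $\min\{\delta,1/R\}$.
The preimages $Q$ of these cubes under $P_H$ are the \emph{cells} of $H$; for $H=\{0\}$, the only cell is $\R^d$.
For each cell $Q$ and $1\le j\le J-2$, let $y_{Q,j}$ be the largest element of $\{-\infty,l_1+2\Delta,\dots,l_n+2\Delta\}$ that does not exceed $\ES_{\alpha_j}(V^*\mid Q)$.
These values are also guessed, and each guess defines
\[
\mathcal K=\mathcal K_0\cap\bigcap_{Q,j}\mathcal S(Q,\alpha_j,\alpha_{j+1},y_{Q,j}).
\]
The matrix $A_x=\E\nabla^2V_x=u\sum_jx_je^{\mu_jT}a_ja_j^\top$ is linear in $x$, and $\Var\,V_x$ is an explicit convex quadratic function of $x$.
For each guess of $s$ and $(y_k)$, we run Algorithm~\ref{alg} from $H=\{0\}$, with recursion depth limited to $\lceil8/\delta^5\rceil$.

\begin{algorithm}
\caption{$\textsc{Search}(H)$}\label{alg}
\begin{algorithmic}
\STATE Draw fresh samples for the cells of $H$.
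\FOR{each guess $(y_{Q,j})$}
\STATE Form $\mathcal K$ and set $E_0=\{0\}$.
\FOR{$t=1,\dots,\lceil1/\delta\rceil$}
\STATE Minimize $\Var\,V_x$ subject to $x\in\mathcal K$ and $\tr(P_{E_{t-1}}A_x)\le\delta s$. Let $x^t$ be a minimizer.
\IF{the program is infeasible or its value exceeds $s^2$}
\STATE Call $\textsc{Search}(H+E_{t-1})$ if the depth limit allows it, and go to the next guess.
\ENDIF
\STATE Compress $A_{x^t}$ to $(H+E_{t-1})^\perp$, and let $D_t$ be the span of the eigenvectors with eigenvalue above $\delta s$.
\STATE Set $E_t=E_{t-1}+D_t$.
\ENDFOR
\STATE Add the average of the points $x^t$ to the list.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
On the branch where all guesses are correct, Algorithm~\ref{alg} reaches a subspace $H$ for which it lists a point $x^\circ\in\mathcal K$ with
\[
\Var\,V_{x^\circ}\le s^2,\qquad \|P_{H^\perp}A_{x^\circ}P_{H^\perp}\|\le11\delta s .
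\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments} (e), $\|A_x\|_F^2\le2s^2$ whenever $\Var\,V_x\le s^2$.
Thus $\dim D_t\le2/\delta^2$ and $\dim E_t\le4/\delta^3$.

On the correct branch, $x^*\in\mathcal K$ by Lemma~\ref{lem:sample} (b), and $\Var\,V^*\le s^2$.
A recursive call with $E=E_{t-1}$ can therefore occur only if $\tr(P_EA_{x^*})>\delta s$, and then
\[
\|P_EA_{x^*}P_E\|_F^2>\delta^2s^2/\dim E\ge\delta^5s^2/4 .
\]
The subspaces $E$ added along the branch are mutually orthogonal, and $\|A_{x^*}\|_F^2\le2s^2$.
There are consequently fewer than $8/\delta^5$ recursive calls, after which the inner loop is completed.

The average $x^\circ$ lies in $\mathcal K$ and satisfies the variance bound by convexity.
Let $v\perp H$ be a unit vector.
For each $t$, write $v=v'+v_t+v''$ with $v'\in E_{t-1}$, $v_t\in D_t$ and $v''\perp H+E_t$.
Since $A_{x^t}\succeq0$, the trace constraint and the definition of $D_t$ give
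\[
\ip{v,A_{x^t}v}\le3\big(\delta s+\sqrt2\,s\|v_t\|^2+\delta s\big).
\]
The $D_t$ are mutually orthogonal, so $\sum_t\|v_t\|^2\le1$.
Averaging over $t$ yields $\ip{v,A_{x^\circ}v}\le3(2+\sqrt2)\delta s\le11\delta s$.
\end{proof}

\begin{lemma}\label{lem:bulk}
Suppose that $\delta^{1/8}\le\min\{\alpha_1,1/3\}$.
The point of Lemma~\ref{lem:search} satisfies, for every $i$,
\[
\P(V_{x^\circ}<l_i)\le2g_i+4\theta+C\delta^{1/64}.
\]
\end{lemma}

\begin{proof}
Write $V^\circ=V_{x^\circ}$ and $\xi=P_HZ$.
When $\xi$ lies in the box, let $Q$ be its cell.
Let $\mathcal N_\xi$ be the normal approximation to $V^\circ$ from Lemma~\ref{lem:clt}, and put
\[
w(\xi)=W_1(V^\circ\mid\xi,\ \mathcal N_\xi)+W_1(V^\circ\mid\xi,\ V^\circ\mid Q)+W_1(V^*\mid\xi,\ V^*\mid Q).
\]
The first term has expectation at most $C\delta^{1/2}s$ by Lemmas~\ref{lem:clt} and~\ref{lem:search}.

To bound the other terms, couple the two laws by resampling $\xi$ in its cube while keeping $P_{H^\perp}Z$ fixed.
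On each side of a cube, the Gaussian density varies by a factor of at most $e$.
By comparison with the uniform law and tensorization, the Gaussian measure conditioned on the cube has Poincar\'e constant at most $C\delta^2$.
By Lemma~\ref{lem:moments} (e), the two terms therefore have expectation at most $C\delta s$ over the box.
It follows that, outside an event of probability $C\delta^{1/4}$, the point $\xi$ lies in the box and
\[
w(\xi)\le\delta^{1/4}s\le\alpha_1\Delta .
\]
For such $\xi$, expected shortfalls at the levels $\alpha_j$ differ by at most $\Delta$ between laws at distance at most $w(\xi)$.

Fix such a $\xi$, and put $g=\P(V^*<l_i+3\Delta\mid\xi)$ and $j=\lfloor g/\theta\rfloor+1$.
If $j\ge J-1$, then $g\ge1/2-2\theta$, and trivially
\[
\P(V^\circ<l_i\mid\xi)\le1\le2g+4\theta .
\]
Suppose that $j\le J-2$.
Since $g<\psi(\alpha_j)$, Lemma~\ref{lem:es}, applied on $\xi+H^\perp$, gives $\ES_{\alpha_j}(V^*\mid\xi)\ge l_i+3\Delta$.
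Hence $\ES_{\alpha_j}(V^*\mid Q)\ge l_i+2\Delta$, which means that $y_{Q,j}\ge l_i+2\Delta$.
Because $x^\circ\in\mathcal K$, Lemma~\ref{lem:sample} (a) gives $\ES_{\alpha_{j+1}}(V^\circ\mid Q)\ge l_i+2\Delta$.
Therefore $\ES_{\alpha_{j+1}}(\mathcal N_\xi)\ge l_i+\Delta$.
The equality case of Lemma~\ref{lem:es} now yields $\P(\mathcal N_\xi<l_i+\Delta)\le(j+1)\theta\le g+2\theta$.
By Markov's inequality under an optimal coupling,
\[
\P(V^\circ<l_i\mid\xi)\le g+2\theta+w(\xi)/\Delta\le g+2\theta+\delta^{1/8}.
\]

Averaging the two cases over $\xi$, we obtain
\[
\P(V^\circ<l_i)\le2\,\P(V^*<l_i+3\Delta)+4\theta+C\delta^{1/8}.
\]
If $s=\omega$, then $3\Delta\le\omega$, and the probability on the right is at most $g_i$.
Otherwise $s\le2(\Var\,V^*)^{1/2}$, and Lemma~\ref{lem:anti} bounds it by $g_i+C\delta^{1/64}$.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{thm:two}
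For every $\sigma>0$ and $\varepsilon\in(0,1/10)$, there is a randomized algorithm with the following property.
Given $\eta\in(0,1/10)$ and an instance with $\max_j\|a_j\|\le\sigma$, it runs in time $C(\varepsilon,\sigma)\,\mathrm{size}^{O(1)}\eta^{-O(1/\varepsilon)}$ and returns, with probability at least $2/3$, a feasible $x$ with
\[
F(x)\le(2+\varepsilon)F^*+\eta .
\]
\end{theorem}

\begin{proof}
Let $\beta_0$ be as in Proposition~\ref{prop:tail}.
We may assume $\eta\le\beta_0/4$.
Choose $J$, and then $\delta$, so that Lemma~\ref{lem:bulk} applies and its additive error is at most $\varepsilon\beta_0/10$.
Consider the point $x^\circ$ and a threshold $l_i$.

If $b_i\le\beta_0$, then Lemma~\ref{lem:K0} and Proposition~\ref{prop:tail} give
\[
\P(V_{x^\circ}<l_i)\le0.7b_i\le2(1+\varepsilon)^2g_i+2\eta .
\]
If $b_i>\beta_0$, then $g_i\ge\beta_0/10$, and Lemma~\ref{lem:bulk} gives $\P(V_{x^\circ}<l_i)\le(2+\varepsilon)g_i$.
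Thus \eqref{eq:goal} applies with $c=2$, and it remains to divide $\varepsilon$ and $\eta$ by absolute constants.

On every branch, the depth, the dimension of $H$ and the number of cells are bounded in terms of $\varepsilon$ and $\sigma$.
Each run of $\textsc{Search}(\{0\})$ therefore solves at most $(n+1)^{C(\varepsilon,\sigma)}\le C'(\varepsilon,\sigma)2^n$ convex quadratic programs, each of polynomial size.
Multiplying by the number of guesses for $s$ and $(y_k)$ gives the stated running time.
\end{proof}

\section{Hardness of approximation below two}\label{sec:hard}
The randomized exponential time hypothesis, combined with the sparsification lemma \citep{ipz}, asserts that no randomized algorithm decides 3SAT formulas with $N$ clauses in time $2^{o(N)}$.

A label cover instance is a bipartite graph with a set $\mathcal E$ of $n$ edges, finite alphabets $\Sigma$ and $\Sigma'$ for the left and right vertices, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge.
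A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint.
We use the following theorem of \citet{mr}.
For each fixed $\delta>0$, a formula with $N$ clauses can be reduced in polynomial time to an instance with $n=N^{1+o(1)}$ and alphabets of constant size.
If the formula is satisfiable, some labeling satisfies all edges.
Otherwise, no labeling satisfies more than $\delta n$ edges.

Call a family $y=(y_e)_{e\in\mathcal E}$ of probability vectors on $\Sigma$ \emph{consistent} if $y_e$ depends only on the left endpoint of $e$, and its image under $\pi_e$ depends only on the right endpoint.
In the satisfiable case there is a consistent family of point masses.
In the unsatisfiable case, every consistent family has
\begin{equation}\label{eq:sound}
\|y\|^2=\sum_e\|y_e\|^2\le\delta n .
\end{equation}
Indeed, if all vertices are labeled independently according to these distributions, then $e$ is satisfied with probability at least $\|y_e\|^2$.

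Gaps of this kind underlie the hardness of quadratic and norm maximization over polytopes \citep{br,brieden}.
We need a version in which the large solution has nearly rank one.
It uses tuples of length about $\sqrt n$, an idea familiar from birthday repetition \citep{aim}.

\begin{lemma}\label{lem:polytope}
In time $2^{N^{1/2+o(1)}}$, one can construct integer vectors $(h_j)_{j\in\mathcal J}$, an integer matrix $B$ with columns $(B_j)_{j\in\mathcal J}$, and positive rationals $\kappa,\Theta$ such that $M(p)=\kappa\sum_jp_jh_jh_j^\top$ has the following properties.
\begin{enumerate}[(a)]
\item In the satisfiable case, $\|M(p)-vv^\top\|_F\le\sqrt\delta$ for some unit vector $v$ and some probability vector $p$ with $Bp=0$.
\item In the unsatisfiable case, $\|M(p)\|_F\le2\sqrt\delta\,\|p\|_1+\Theta\|Bp\|$ for all $p\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=1+\lceil\sqrt{n/\delta}\rceil$, $\mathcal J=(\mathcal E\times\Sigma)^t$ and $\kappa=n/(t(t-1))$.
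For $j=((e_1,\alpha_1),\dots,(e_t,\alpha_t))$, let $h_j\in\R^{\mathcal E\times\Sigma}$ be the sum of the $t$ corresponding coordinate vectors.

View a probability vector $p$ as the law of a random $j$.
We require that $(e_1,\dots,e_t)$ be uniform on $\mathcal E^t$ and that, given this tuple, each $\alpha_i$ have law $y_{e_i}$ for a single consistent family $y$.
Since $y_e$ can be read off from the tuple $(e,\dots,e)$, these are linear equations in $p$.
We write them in homogeneous form as $Bp=0$.

For such $p$, separating the diagonal terms of $h_jh_j^\top$ gives
\[
M(p)=\frac{\mathrm{diag}(y)}{t-1}+\frac Xn .
\]
Here $X_{(e,\alpha),(e',\alpha')}$ is the average over $i\ne i'$ of $\P(\alpha_i=\alpha,\alpha_{i'}=\alpha'\mid e_i=e,e_{i'}=e')$.
The first term has Frobenius norm at most $\sqrt n/(t-1)\le\sqrt\delta$.
A satisfying labeling gives $X=yy^\top$ with $\|y\|^2=n$, which proves (a).

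In general, $X$ has nonnegative entries and $\sum_{\alpha'}X_{(e,\alpha),(e',\alpha')}=y_e(\alpha)$.
Hence $\|X\|_F^2\le n\|y\|^2$.
Together with \eqref{eq:sound} and homogeneity, this proves (b) on the cone $\{p\ge0:Bp=0\}$.
By Hoffman's error bound \citep{hoffman}, any $p\ge0$ is within distance $\Theta_0\|Bp\|$ of this cone.
By Cramer's rule, $\Theta_0$ can be taken to be an explicit integer whose bit length is polynomial in the size of $B$.
Since $M$ is linear, (b) follows.
\end{proof}

\begin{theorem}\label{thm:hard}
For every $c\in[1,2)$ and $\sigma>0$, there is $\eta>0$ for which the following hold.
Consider the task of returning, with probability at least $2/3$, a feasible strategy with ruin probability at most $cF^*+\eta$, on instances with $\max_j\|a_j\|\le\sigma$ and at most two claim sizes.
\begin{enumerate}[(a)]
\item Under the randomized exponential time hypothesis, no polynomial-time algorithm performs this task for problem \eqref{eq:opt}.
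\item If additional linear constraints are allowed, no polynomial-time algorithm performs it unless $\mathrm{NP}\subset\mathrm{BPP}$, even for independent assets.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a rational $\varepsilon\in(0,1/100)$ with $c(1/2+3\varepsilon)<1-2\varepsilon$.
Set $T=u=c_1=\underline b=1$, $c_2=2$ and $\mu_j=0$.
For a small $\varsigma>0$ specified below, put
\[
Y=(\ip{p,S_1}-1)/\varsigma,\qquad r=\varepsilon\varsigma/12 .
\]
Then $U_1=2+\varsigma Y-L$.
There is no ruin without a claim.
If there is exactly one claim, of size $2+\varsigma y\in(0,3]$, then ruin occurs when $Y<y$ and does not occur when $Y\ge y+\varepsilon/2$.
Two or more claims occur with probability at most $\lambda^2$.

We construct instances such that, for a constant $\rho>0$ and $\lambda=\varepsilon\rho$,
\begin{equation}\label{eq:gap}
F^*\le\lambda\rho(1/2+3\varepsilon)\ \text{ in the satisfiable case},\qquad
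F^*\ge\lambda\rho(1-2\varepsilon)\ \text{ otherwise}.
\end{equation}
For a sufficiently small constant $\eta$, running the algorithm and estimating the ruin probability of its output by simulation then decides the formula.

(a) By the central limit theorem, there is an integer $k\ge1$ such that, with $D=2k^2$, the standardized chi-square variable $\chi=(\chi_D^2-D)/(2k)$ satisfies $\P(\chi<2\varepsilon)\le1/2+\varepsilon$.
Note that $\chi\ge-k$.
Choose rational constants with
\[
0<\rho\le\tfrac12\Phi\big(-1-(k+2)/\varepsilon^2\big),\qquad \zeta=\varepsilon^2\rho,\qquad 0<\delta\le\frac{\zeta^2}{32k^2}.
\]
A claim has size $2+\varepsilon\varsigma$ with probability $\rho$, and size $2-(k+1)\varsigma$ otherwise.

Apply Lemma~\ref{lem:polytope}, and take an integer $K\ge k\Theta/(\kappa\zeta)$.
The Gaussian vector consists of $D$ independent blocks $(Z_i',Z_i)$.
For $j\in\mathcal J$, $i\in\{1,\dots,D\}$ and each sign, there is an asset whose vector $a$ equals
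\[
(\tau^2KB_j,\ \pm\tau h_j)
\]
in block $i$ and vanishes elsewhere.
Put $\varsigma=\tau^2/(2k\kappa)$.
For a portfolio $p$, let $p^i\in\R_+^{\mathcal J}$ collect the weights in block $i$, summed over the two signs.

Each price equals $1+\ip{a,Z}+(\ip{a,Z}^2-\|a\|^2)/2$ up to an error of $L^2$ norm $O(\|a\|^3)$.
Consequently,
\begin{equation}\label{eq:expand}
Y=\ip{g,Z}+k\sum_{i=1}^D\big(\ip{Z_i,M(p^i)Z_i}-\tr M(p^i)\big)+\mathrm{Rem},
\end{equation}
where $\varsigma g$ is the $p$-weighted sum of the vectors $a$.
Uniformly in $p$, we have $\|\mathrm{Rem}\|_{L^2}=O(\tau)$, with an explicit constant whose bit length is polynomial in the size of the output of Lemma~\ref{lem:polytope}.
Choose $\tau$, also of polynomial bit length, so small that $\|\mathrm{Rem}\|_{L^2}\le\zeta/2$, all $\|a\|\le\sigma$, and $(k+1)\varsigma<1$.
Recall that a centered Gaussian quadratic form with symmetric matrix $M$ has $L^2$ norm $\sqrt2\|M\|_F$.

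In the satisfiable case, spread the vector of Lemma~\ref{lem:polytope} (a) equally over the blocks and signs.
Then $g=0$, and \eqref{eq:expand} gives $\|Y-\chi\|_{L^2}\le\zeta$ with $\chi=\sum_i(\ip{v,Z_i}^2-1)/(2k)$.
Therefore
\[
\P(Y<-k-1/2)\le4\zeta^2,\qquad \P(Y<3\varepsilon/2)\le1/2+\varepsilon+4\zeta^2/\varepsilon^2 .
\]
It follows that
\[
F^*\le\lambda\big\{4\zeta^2+\rho(1/2+\varepsilon+4\zeta^2/\varepsilon^2)\big\}+\lambda^2\le\lambda\rho(1/2+3\varepsilon).
\]

In the unsatisfiable case, let $p$ be any portfolio and put $s=\|g\|$.
The $Z_i'$ component of $g$ is $2k\kappa KBp^i$, so $s\ge\sqrt2\,\kappa K\sum_i\|Bp^i\|$.
By Lemma~\ref{lem:polytope} (b) and \eqref{eq:expand},
\[
\|Y-\ip{g,Z}\|_{L^2}\le2\sqrt2\,k\sqrt\delta+\sqrt2\,k\Theta\sum_i\|Bp^i\|+\zeta/2\le\zeta(1+s).
\]
If $s\le\varepsilon^2$, then $\|Y\|_{L^2}\le2\varepsilon^2$ and $\P(Y<\varepsilon)\ge1-\varepsilon$.
Ruin caused by a single claim of the larger size then has probability at least $\lambda e^{-\lambda}\rho(1-\varepsilon)$.
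If $s>\varepsilon^2$, then
\[
\P(Y<-k-1)\ge\P\big(\ip{g,Z}<-k-2-s\big)-\zeta^2\ge2\rho-\zeta^2\ge\rho,
\]
so ruin caused by a single claim has probability at least $\lambda e^{-\lambda}\rho$.
This proves \eqref{eq:gap}.
The instance has size $2^{N^{1/2+o(1)}}$, so a polynomial-time algorithm would decide the formula in time $2^{o(N)}$.

(b) Take $\delta=\varepsilon^4$ and $\rho=1$, and let all claims have size $2+\varepsilon\varsigma$.
By replicating the edges, we may assume that $n$ is a square.
For each $(e,\alpha)\in\mathcal E\times\Sigma$, take an independent asset with $\|a\|=\tau$.
Impose the linear constraints that $y=np$ be a consistent family.
If these are infeasible, the formula is unsatisfiable.

Put $\varsigma=\tau/\sqrt n$.
For a small inverse-polynomial $\tau$, every feasible portfolio satisfies
\[
\|Y-\ip{y,Z}/\sqrt n\|_{L^2}\le\varepsilon^2/2 .
\]
In the satisfiable case, some feasible $y$ has $\|y\|^2=n$, and then $\P(Y<3\varepsilon/2)\le\Phi(2\varepsilon)+\varepsilon^2\le1/2+2\varepsilon$.
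In the unsatisfiable case, \eqref{eq:sound} gives $\|Y\|_{L^2}\le2\varepsilon^2$, so $\P(Y<\varepsilon)\ge1-\varepsilon$.
Thus \eqref{eq:gap} holds again, and this reduction takes polynomial time.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
For every fixed bound on the volatilities, Theorems~\ref{thm:two} and~\ref{thm:hard} show that $2$ is the optimal polynomial-time approximation factor for the ruin probability minimization problem of \citep{oy}, under the randomized exponential time hypothesis.
Both are worst-case statements.
The hard instances have finely tuned claim sizes and small volatilities, and the constant $C(\varepsilon,\sigma)$ is far too large for computation.
The algorithm of Theorem~\ref{thm:e} avoids this constant and uses only linear programs.

Two questions remain.
When the volatilities are unbounded, our results place the optimal factor only between $2$ and $e$.
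Moreover, we have treated ruin at the terminal time, and our proofs do not cover $\P(\inf_{0\le t\le T}U_t<0)$, because that event is not convex in the Brownian path even after conditioning on the claims.

\end{document}
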